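\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dkl}[2]{\mathrm{D}\left(#1\,\middle\|\,#2\right)}

\title{The Price of Knowing the Variance\\in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Steinke answer adaptively chosen statistical queries by adding independent noise scaled to the empirical standard deviation of each query. When cost is measured by the number of queries, variances are about as cheap to estimate as means. We ask whether this remains true when the analyst may ask any number of queries, provided that they span at most $d$ dimensions.

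It does not. For constant accuracy, the means require $\Theta(d)$ samples, as they do without adaptivity. Reporting the standard deviations to within a constant factor requires $\Theta(d^{3/2})$ samples, although $O(d)$ suffice without adaptivity. This lower bound applies to every algorithm. Independent noise calibrated to the empirical variance is more expensive still and needs $\Omega(d^2)$ samples.

Both optimal rates are attained by a multiplier bootstrap whose multipliers are drawn once and used for every query. We analyze it through a Hellinger version of average leave-one-out stability, in which each data point is charged in proportion to its leverage score.
\end{abstract}

\section{Introduction}

An analyst who chooses questions after seeing earlier answers can overfit a dataset. In the model of Dwork et al.\ \cite{DFHPRR15a} and Hardt and Ullman \cite{HU14}, an algorithm holds a sample $S\sim\cP^n$ from an unknown distribution on $\X$. It receives statistical queries $\psi_1,\dots,\psi_k:\X\to[0,1]$ one at a time and must estimate their means $\cP[\psi_j]$. For constant accuracy, about $\sqrt k$ samples are sufficient \cite{DFHPRR15a,BNSSSU16} and necessary \cite{SU15}.

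Feldman and Steinke \cite{FS18} showed that a simple algorithm makes the error scale with the standard deviation of each query. Given the empirical mean $\mu_j$ and empirical variance $\sigma_j^2$ of $\psi_j$, it answers
\begin{equation}\label{eq:fs}
v_j=\mu_j+\zeta_j\sqrt{\max\{\sigma_j^2/t,\,1/T\}},\qquad \zeta_j\sim\cN(0,1)\text{ independent}.
\end{equation}
For a floor $\tau>0$, write
\[
\omega_j=\max\{\sd(\psi_j(\cP)),\tau\}.
\]
Their theorem gives $t$ and $T$ with $\tau^2=t/T=\sqrt{2k\ln(2k)}/n$ for which
\begin{equation}\label{eq:goal}
\E\left[\max_j\frac{|v_j-\cP[\psi_j]|}{\tau\,\omega_j}\right]=O(1).
\end{equation}
The scales $\omega_j$ can also be estimated to within a constant factor from $\tilde O(\sqrt k/\tau^2)$ samples \cite{FS17}. In terms of $k$, then, knowing the variances costs essentially nothing extra.

The number of queries can greatly overstate what is being asked. An analyst may build a few features or loss functions and then examine many differences and weighted averages of them. Define the \emph{rank} of $\psi_1,\dots,\psi_j$ on a dataset $s$ to be the dimension of the span of $\one,\psi_1(s),\dots,\psi_j(s)\in\R^n$, where $\psi(s)=(\psi(s_i))_{i\le n}$. If the queries come from a $d$-dimensional space of functions that is fixed in advance, standard symmetrization and contraction arguments show that $O(d/\tau^2)$ samples give both \eqref{eq:goal} and constant-factor estimates of all the $\omega_j$.

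Our question is what happens when the space itself is chosen adaptively. \emph{For queries of rank $d$, are the variances still as cheap as the means, and is it still harmless to calibrate noise to them?}

\subsection{Our Contributions}

We determine the sample complexity of both tasks up to constant factors. The upper bounds come from the algorithm in Figure~\ref{fig:alg}. On a single query, its answer has the same distribution as \eqref{eq:fs} with $t=n$ and $T=\infty$. Across queries it reuses its randomness, so the noise is calibrated to the whole empirical covariance matrix.

\begin{figure}[ht]
\begin{framed}
\noindent Parameters: a rank budget $d\ge1$ and a number of replicates $m\ge0$.\\
Input: $s\in\X^n$, with $n\ge2$.\\
Draw independent $g_{l,i}\sim\cN(0,1)$ for $0\le l\le m$ and $1\le i\le n$.\\
For $j=1,2,\dots,k$:
\begin{enumerate}\itemsep0pt
\item Receive $\psi_j$. Halt if the rank of $\psi_1,\dots,\psi_j$ on $s$ exceeds $d$.
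\item Let $\mu_j=\frac1n\sum_i\psi_j(s_i)$ and $z_{j,l}=\frac1{\sqrt n}\sum_i g_{l,i}(\psi_j(s_i)-\mu_j)$.
\item Output $v_j=\mu_j+z_{j,0}/\sqrt n$.
\item If $m\ge1$, also output $z_{j,1},\dots,z_{j,m}$ and $\hat\sigma_j=(\frac1m\sum_{l=1}^m z_{j,l}^2)^{1/2}$.
\end{enumerate}
\end{framed}
\caption{The multiplier bootstrap with reused multipliers.}\label{fig:alg}
\end{figure}

Throughout, $k$ is finite but arbitrary, and maxima over $j$ range over the answered queries.

\begin{thm}[Means]\label{thm:means}
Let $m=0$ and $\tau=\sqrt{40d/n}$. For every distribution $\cP$ and every analyst, the algorithm in Figure~\ref{fig:alg} satisfies
\[
\E\left[\max_j\frac{|v_j-\cP[\psi_j]|}{\max\{\tau\cdot\sd(\psi_j(\cP)),\tau^2\}}\right]\le8.
\]
\end{thm}

This is the guarantee of \cite{FS18} with $d$ in place of $\sqrt{k\ln k}$. For $d\ge2$ and small $\tau$, the sample size $O(d/\tau^2)$ is optimal even without adaptivity: answering all indicator queries on $d$ points amounts to learning a distribution in total variation. Linear growth in $d$ is also what description-length arguments give for $d$ rounded answers \cite{DFHPRR15b}. Theorem~\ref{thm:means}, however, has no dependence on $k$, on $\X$, or on numerical precision. Moreover, the linear relations among the queries need only hold on the sample.

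Our main result is that standard deviations are polynomially harder.

\begin{thm}[Main Theorem]\label{thm:main}
For every $K>1$ there are $c_K,C_K>0$ such that the following holds for all $d\ge3$ and $0<\tau\le c_K$. Call an algorithm \emph{$K$-accurate} if, for every $\X$, every $\cP$, and every analyst whose queries have rank at most $d$, with probability at least $2/3$ it reports for every query $j$ a number in $[\omega_j/K,K\omega_j]$.
\begin{enumerate}
\item If $n\ge C_K\,d^{3/2}/\tau^2$, then the algorithm in Figure~\ref{fig:alg}, with a suitable $m=O_K(d)$ and reports $\max\{\hat\sigma_j,\tau\}$, is $K$-accurate.
\item Every $K$-accurate algorithm has $n\ge c_K\,d^{3/2}/\tau^2$.
\end{enumerate}
\end{thm}

The lower bound assumes nothing about the stability, privacy or running time of the algorithm. Its analyst asks exponentially many queries, all of which are linear combinations of $d$ functions. The theorem can therefore be restated without reference to rank.

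\begin{cor}[Covariance matrices]\label{cor:cov}
Suppose that, after each of $k\ge2$ adaptive queries, an algorithm must publish a covariance matrix for the queries so far. With probability at least $2/3$, these matrices must give $\max\{\sd(\psi(\cP)),\tau\}$ to within a factor $K$ for every statistical query $\psi$ that is an affine combination of those queries. For $\tau\le c_K$, the sample complexity of this task is $\Theta_K(k^{3/2}/\tau^2)$.
\end{cor}

Without adaptivity this task needs $O_K(k/\tau^2)$ samples, so using fresh data in each round gives $O_K(k^2/\tau^2)$.

Finally, we show that algorithm \eqref{eq:fs} attains neither of our rates, even for polynomially many queries. The attack gathers its information from differences between repeated answers, so the leak comes entirely from the size of the noise.

\begin{thm}[Independent calibrated noise]\label{thm:fs}
There is $c>0$ such that the following holds for all large $d$, all $n\ge d^2$, and all $t,T$ with $\tau^2:=t/T\le c\,d^2/n$. There are a distribution and an analyst, asking at most $d^4$ queries of rank at most $d$, for which algorithm \eqref{eq:fs} makes the left side of \eqref{eq:goal} at least $c\,d/(\tau\sqrt n)$.
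\end{thm}

Thus \eqref{eq:fs} needs $n=\Omega(d^2/\tau^2)$ to achieve \eqref{eq:goal} for small $\tau$.

In Section~\ref{sec:approx} we extend the analysis of means to queries that have low rank only approximately. We do not obtain high-probability bounds. We also do not determine the cost of reporting individual standard deviations when $k$ is polynomial in $d$.

\subsubsection{Average leave-one-out Hellinger stability}

The analysis in \cite{FS18} averages, over the data points, the KL divergence caused by deleting one point. For our algorithm this divergence can be infinite, since a single point can carry all the variance of a query. We keep the averaging and use a bounded divergence.

\begin{defn}\label{def:stab}
An algorithm $M$ on $\X^n$ is \emph{$\eps$-ALH stable} (average leave-one-out Hellinger stable) if there are algorithms $M_1,\dots,M_n$ on $\X^{n-1}$ such that, for all $s\in\X^n$,
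\[
\frac1n\sum_{i=1}^n H^2\big(M(s),M_i(s_{-i})\big)\le\eps .
\]
Here $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $s_{-i}$ is $s$ without its $i$th entry.
\end{defn}

We show that the $i$th term is at most $19\sqrt{m+1}$ times the expected leverage score of $s_i$. Individual leverage scores may be as large as $1$, but they sum to the rank. Our algorithm is therefore $O(d\sqrt{m+1}/n)$-ALH stable. Estimating means uses $m=0$, while preserving all norms in a $d$-dimensional space uses $m=\Theta(d)$. This accounts for the two exponents.

\subsection{Related work}

Averaged leave-one-out stability in the form we adapt, and the error criterion \eqref{eq:goal}, are due to Feldman and Steinke \cite{FS18}. Related notions based on total variation and mutual information appear in \cite{BNSSSU16,RRTWX16}. Later variance-dependent guarantees include those of Blanc \cite{Bla23}, who draws a fresh subsample for each query, and Shenfeld and Ligett \cite{SL23}, who analyze Gaussian noise. A recent algorithm of Lyu, as described in \cite{CS26}, improves the dependence on the additive error. For general queries, all these sample bounds grow as $\sqrt k$. Bounds that are logarithmic in $k$ depend on the size of the domain \cite{BNSSSU16}. Mania et al.\ \cite{MMSHR19} exploit similarity between classifiers through refined union bounds. We know of no earlier tight bounds in terms of the rank of an adaptively chosen family.

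The multiplier bootstrap is classical \cite{Wu86,CCK13}. Releasing Gaussian projections of a data matrix is differentially private when no point has large leverage \cite{BBDS12,AKTVZ23}, and leverage scores also govern per-instance privacy in regression \cite{Wan19}. Our stability calculation builds on this connection. In our setting, though, the columns of the matrix depend on the projection, and leverage is unrestricted. Gaussian sketches can be broken by adaptive queries of unrestricted rank \cite{HW13,CS26}.

The exponent $3/2$ is known for \emph{private} covariance estimation in spectral norm \cite{KMS22}. That lower bound does not apply here, since an accurate algorithm is free to expose part of its sample. Our lower bound runs many copies of the interactive fingerprinting attack of \cite{HU14,SU15} in parallel, using the beta prior of \cite{SU17}. The new step is to show that variance reports let one additional dimension advance all the copies at once.

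\section{Notation \& Basic Properties}

We write $\cP[f]$ and $s[f]$ for the means of $f$ on the population and on a dataset. Similarly, $\sd_s$, $\Var_s$ and $\Cov_s$ denote empirical quantities. The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th standard basis vector. The analyst may know $\cP$. For the upper bounds we fix the analyst's coins, so each query is a function of the earlier responses. An interactive algorithm is $\eps$-ALH stable if, for every analyst, the map from the dataset to the transcript is.

\subsection{Hellinger Distance}

We use the standard inequality $H^2(P,Q)\le\dkl PQ$ and two elementary facts.

\begin{lem}\label{lem:hell}
Let $H=H(P,Q)$, and let $F$ satisfy $|F|\le B$ and $\E_QF^2\le V$. Then
\[
\sqrt{\E_PF^2}\le\sqrt V+BH\qquad\text{and}\qquad|\E_PF-\E_QF|\le2H\sqrt V+BH^2 .
\]
\end{lem}
\begin{proof}
Let $p,q$ be densities. The first bound is the triangle inequality in $L^2$ applied to $F\sqrt p=F\sqrt q+F(\sqrt p-\sqrt q)$. For the second, apply Cauchy--Schwarz to $\int(F\sqrt p+F\sqrt q)(\sqrt p-\sqrt q)$ and use the first.
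\end{proof}

\begin{lem}\label{lem:collapse}
Let $\tilde P,\tilde Q$ be obtained from $P,Q$ by collapsing an event $E$ to a single point. Then
\[
H^2(P,Q)\le3P(E)+2\dkl{\tilde P}{\tilde Q}.
\]
\end{lem}
\begin{proof}
Outside $E$, the integrals defining $H^2(P,Q)$ and $H^2(\tilde P,\tilde Q)$ agree. On $E$, the first integral is at most
\[
P(E)+Q(E)\le3P(E)+2\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2.
\]
Hence $H^2(P,Q)\le3P(E)+2H^2(\tilde P,\tilde Q)$.
\end{proof}

\subsection{Gaussian Matrices}

A \emph{standard Gaussian matrix} $G$ has independent $\cN(0,1)$ entries. Let $\Pi_0$ be the orthogonal projection onto a subspace $V_0$. Conditioning such a matrix on its values on $V_0$ gives a matrix $W=W_0+G(I-\Pi_0)$, where $W_0=W_0\Pi_0$ is fixed. Adaptive observations preserve this form.

\begin{lem}\label{lem:cond}
Let $W$ be as above, and let each vector $a_j$ be a function of $Wa_1,\dots,Wa_{j-1}$. Let $\Pi_j$ project onto $V_0+\operatorname{span}(a_1,\dots,a_j)$. Given the first $j$ observations, $W\Pi_j$ is determined, and $W(I-\Pi_j)$ is distributed as $G'(I-\Pi_j)$ for a fresh standard Gaussian matrix $G'$.
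\end{lem}
\begin{proof}
Use induction on $j$. If $(I-\Pi_{j-1})a_j=0$, then the new observation is determined by the past. Otherwise let $q_j$ be the unit vector in this direction. Given the past, observing $Wa_j$ is equivalent to observing $Wq_j$. Now $\Pi_j=\Pi_{j-1}+q_jq_j^\top$, and $G'q_j$ is independent of $G'(I-\Pi_j)$.
\end{proof}

\begin{lem}[{\cite[Theorem II.13]{DS01}}]\label{lem:sv}
Let $G$ be an $m\times d$ standard Gaussian matrix with $m\ge d$. For $x\ge0$, with probability at least $1-2e^{-x^2/2}$ all its singular values lie within $\sqrt d+x$ of $\sqrt m$.
\end{lem}

Let $\delta$ be the largest distance from $1$ of a singular value of $G/\sqrt m$. Integrating the tail bound gives
\begin{equation}\label{eq:delta}
\sqrt{\E\delta^2}\le(\sqrt d+2)/\sqrt m\le3\sqrt{d/m}.
\end{equation}

\section{Average Hellinger Stability \& Generalization}

ALH stability does not bound mutual information, so we derive generalization directly. The argument removes one point at a time, in the tradition of \cite{BE02}.

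\begin{prop}\label{prop:gen}
Let $M$ be $\eps$-ALH stable with $\eps\ge1/n$. Let $S\sim\cP^n$ and $Y=M(S)$. For each output $y$, let $f_y:\X\to[-B,B]$ satisfy $\cP[f_y]=0$ and $\cP[f_y^2]\le V$. Then
\[
\E\big|S[f_Y]\big|\le4\sqrt{\eps V}+3B\eps .
\]
It suffices that the inequality in Definition~\ref{def:stab} hold in expectation over $s\sim\cP^n$.
\end{prop}
\begin{proof}
Let $P$ be the law of $(M(S),S)$, let $Q_i$ be the law of $(M_i(S_{-i}),S)$, and let $H_i=H(P,Q_i)$. The two laws have the same second marginal, so $\frac1n\sum_iH_i^2\le\eps$.

Put $R=\sqrt V+B\sqrt\eps$ and $a=R/\sqrt n$. Let $\varphi(x)$ be $x/a$ clipped to $[-1,1]$. Write $Z=S[f_Y]$ and $Z_i=Z-f_Y(S_i)/n$. Since $\varphi$ is $(1/a)$-Lipschitz,
\[
|Z|\le a+Z\varphi(Z)\le a+\frac1n\sum_{i=1}^n\left(f_Y(S_i)\varphi(Z_i)+\frac{f_Y(S_i)^2}{na}\right).
\]
Under $Q_i$, the point $S_i$ is independent of $(Y,Z_i)$. So $f_Y(S_i)\varphi(Z_i)$ has mean zero under $Q_i$, and both it and $f_Y(S_i)$ have second moment at most $V$. Lemma~\ref{lem:hell} gives
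\[
\E_P[f_Y(S_i)\varphi(Z_i)]\le2H_i\sqrt V+BH_i^2,\qquad\E_P[f_Y(S_i)^2]\le(\sqrt V+BH_i)^2 .
\]
Averaging over $i$, we obtain $\E|Z|\le a+2\sqrt{\eps V}+B\eps+R^2/(na)$. Finally, $a+R^2/(na)=2R/\sqrt n\le2R\sqrt\eps$.
\end{proof}

\section{Analysis of our Algorithm}

We first write the algorithm in matrix form. Fix $s$. Let $\bar m=m+1$, $a_0=\one$ and $a_j=\psi_j(s)$. Let $\Pi_j$ project onto $\operatorname{span}(a_0,\dots,a_j)$. With $G=(g_{l,i})$ and $w=(1,0,\dots,0)\in\R^{\bar m}$, put
\[
W=w\one^\top+G(I-\Pi_0).
\]
This is a standard Gaussian matrix conditioned on $Wa_0=nw$. The response to query $j$ is equivalent to
\[
Wa_j=(nv_j,\sqrt n\,z_{j,1},\dots,\sqrt n\,z_{j,m}).
\]
Let $q_j$ be the unit vector along $(I-\Pi_{j-1})a_j$, or zero if that vector vanishes. Put $\xi_j=Wq_j=Gq_j$. By Lemma~\ref{lem:cond}, if $q_j\ne0$ then $\xi_j$ is standard Gaussian given the past.

\subsection{Stability of our algorithm}

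\begin{thm}\label{thm:stab}
The algorithm in Figure~\ref{fig:alg} is $\eps$-ALH stable for $\eps=40d\sqrt{m+1}/n$.
\end{thm}

For intuition, suppose that the queries are fixed in advance. Deleting a point of leverage $\ell$ shrinks the covariance of each replicate by a factor of about $1-\ell$ in one direction. For small $\ell$, this costs about $\bar m\ell^2$ in KL divergence, and the shift in the mean costs about $\ell$. Squared Hellinger distance is bounded, so we can use $\min\{1,\bar m\ell^2\}\le\sqrt{\bar m}\,\ell$. Under adaptivity, a stopping time takes the place of this minimum.

\begin{proof}
Let $M_i$ draw a standard Gaussian matrix $W$ conditioned on both $Wa_0=nw$ and $We_i=0$. It responds with $Wa_j$, and halts when the rank on $s_{-i}$ exceeds $d$. Since column $i$ of $W$ is zero, $M_i$ does not use $s_i$.

Fix $s$, $i$ and the analyst. Let $P$ and $Q$ be the laws of the transcript under $M(s)$ and $M_i(s_{-i})$. All expectations below are under $P$. The leverage of point $i$ after query $j$ is
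\[
\ell_j=e_i^\top\Pi_je_i=\ell_{j-1}+q_{j,i}^2 .
\]
It is determined before the response to query $j$. Let $L_i$ be its last value, counting the query on which the algorithm halts, if there is one. We claim that
\begin{equation}\label{eq:lev}
H^2(P,Q)\le19\sqrt{\bar m}\;\E L_i .
\end{equation}
The theorem follows, because $\sum_iL_i$ is the trace of a projection of rank at most $d+1\le2d$.

\emph{Stopping.} Let $\theta=1/(2\sqrt{\bar m})\le1/2$ and $E=\{L_i>\theta\}$. By Markov's inequality,
\begin{equation}\label{eq:stop}
P(E)\le2\sqrt{\bar m}\;\E L_i .
\end{equation}
Truncate the transcript by keeping only the responses in rounds with $\ell_j\le\theta$. The truncated transcript determines whether $E$ occurs, and it is the whole transcript if $E$ does not occur. In a retained round, $e_i\notin\operatorname{span}(a_0,\dots,a_j)$. Deleting coordinate $i$ therefore preserves the rank, and the two algorithms make the same decision about halting.

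\emph{One round.} Consider a retained round in which the query is answered, and condition on the past. Under both laws, $W\Pi_{j-1}$ is the same function of the past. If $q_j=0$, the two responses are thus equal and deterministic. Otherwise the response is, under both laws, the same invertible affine function of $\xi_j=Wq_j$. Put
\[
x=q_{j,i},\qquad\alpha=1-\ell_{j-1},\qquad\alpha'=1-\ell_j=\alpha-x^2,\qquad\hat w=W\Pi_{j-1}e_i .
\]
Under $P$ we have $\xi_j\sim\cN(0,I)$. Under $Q$, the matrix $W$ is known in one more direction, namely $u=(I-\Pi_{j-1})e_i$. Here $|u|^2=\alpha$, $\langle q_j,u\rangle=x$ and $Wu=-\hat w$. Lemma~\ref{lem:cond} shows that, under $Q$,
\[
\xi_j\sim\cN\!\left(-\frac x\alpha\,\hat w,\ \frac{\alpha'}\alpha\,I\right).
\]
The KL divergence of the first Gaussian from the second is
\begin{equation}\label{eq:round}
\frac{\bar m}2\left(\frac{x^2}{\alpha'}-\ln\Big(1+\frac{x^2}{\alpha'}\Big)\right)+\frac{x^2|\hat w|^2}{2\alpha\alpha'}\le\bar mx^4+2x^2|\hat w|^2 .
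\end{equation}
Here we used $\alpha,\alpha'\ge1/2$ and $y-\ln(1+y)\le y^2/2$ for $y\ge0$.

\emph{Summing over rounds.} Let $x_j=q_{j,i}$ in rounds that are retained and answered, and let $x_j=0$ otherwise. Then $x_j$ is determined by the past, and $\sum_jx_j^2\le\min\{\theta,L_i\}$. The process $N_j=\sum_{j'\le j}x_{j'}\xi_{j'}$ is a martingale under $P$. In \eqref{eq:round} we have $\hat w=w+N_{j-1}$, so $|\hat w|^2\le2+2|N_{j-1}|^2$. Since $|N_j|^2$ is a submartingale,
\[
\E\sum_jx_j^2|N_{j-1}|^2\le\E\Big[|N_k|^2\sum_jx_j^2\Big]\le\theta\,\E|N_k|^2=\theta\bar m\,\E\sum_jx_j^2\le\theta\bar m\,\E L_i .
\]
Also $\sum_jx_j^4\le\theta L_i$. By the chain rule, the KL divergence between the truncated transcripts is at most
\[
(4+5\theta\bar m)\,\E L_i\le6.5\sqrt{\bar m}\;\E L_i .
\]
Collapsing $E$ to a point can only decrease this divergence. Lemma~\ref{lem:collapse} and \eqref{eq:stop} now give \eqref{eq:lev}.
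\end{proof}

\subsection{Accuracy guarantees}

\begin{prop}\label{prop:acc}
Let $\eps=40d\sqrt{m+1}/n$ and $\tau\ge\sqrt\eps$. For every $\cP$ and every analyst,
\begin{equation}\label{eq:accmean}
\E\max_j\frac{|v_j-\cP[\psi_j]|}{\omega_j}\le8\sqrt\eps .
\end{equation}
If $m\ge d$ and $\tau\le1$, then also
\begin{equation}\label{eq:accsd}
\E\max_j\left|\frac{\max\{\hat\sigma_j,\tau\}}{\omega_j}-1\right|\le9\sqrt{\frac dm}+14\frac{\sqrt\eps}\tau .
\end{equation}
\end{prop}
\begin{proof}
We use the monitor technique of \cite{BNSSSU16}. For whichever inequality is being proved, let $j$ attain the maximum. Given $\cP$, this index is a function of the transcript. Let $h=(\psi_j-\cP[\psi_j])/\omega_j$, with $h=0$ if no query is answered, and let $f=h^2-\cP[h^2]$. Then
\[
|h|\le1/\tau,\qquad\cP[h^2]\le1,\qquad|f|\le1/\tau^2,\qquad\cP[f^2]\le1/\tau^2.
\]
Theorem~\ref{thm:stab} and Proposition~\ref{prop:gen} give
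\begin{equation}\label{eq:moments}
\E|S[h]|\le7\sqrt\eps,\qquad\E|S[f]|\le7\sqrt\eps/\tau,\qquad\text{and hence}\quad\E S[h^2]\le8 .
\end{equation}

Next we bound the noise. List the vectors $\xi_{j'}$ from answered rounds with $q_{j'}\ne0$. There are fewer than $d$ of them, and each is standard Gaussian given the past. Padding the list with independent Gaussian vectors therefore gives an $\bar m\times d$ standard Gaussian matrix $\Xi$. Let $\Xi_0$ be its first row, and let $\Xi'$ consist of the other $m$ rows.

The vector $h(S)-S[h]\one$ is a linear combination of these orthonormal vectors $q_{j'}$. Its coefficient vector $b$ has norm $\sqrt n\,\sd_S(h)$, and
\[
\frac{v_j-\cP[\psi_j]}{\omega_j}=S[h]+\frac{\langle\Xi_0,b\rangle}n,\qquad\frac{\hat\sigma_j}{\omega_j}=\frac{|\Xi'b|}{\sqrt{mn}} .
\]
By Cauchy--Schwarz and \eqref{eq:moments}, $\E|\langle\Xi_0,b\rangle|/n\le\sqrt{8d/n}\le\sqrt\eps$. This proves \eqref{eq:accmean}.

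For \eqref{eq:accsd}, let $\delta$ be as in \eqref{eq:delta} for the matrix $\Xi'$. We have
\[
\left|\frac{\hat\sigma_j}{\omega_j}-\sd_S(h)\right|\le\delta\sqrt{S[h^2]},\qquad\left|\sd_S(h)-\sqrt{S[h^2]}\right|\le|S[h]| .
\]
Moreover, $\max\{\cP[h^2],\tau^2/\omega_j^2\}=1$, and $|\sqrt y-1|\le|y-1|$ for $y\ge0$. Thus
\[
\left|\max\left\{\sqrt{S[h^2]},\tau/\omega_j\right\}-1\right|\le|S[f]| .
\]
The maximum in \eqref{eq:accsd} is consequently at most $\delta\sqrt{S[h^2]}+|S[h]|+|S[f]|$. Take expectations, using Cauchy--Schwarz, \eqref{eq:delta} and \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:means} and Theorem~\ref{thm:main}(1)]
Theorem~\ref{thm:means} is \eqref{eq:accmean} with $m=0$ and $\tau=\sqrt\eps$.

For Theorem~\ref{thm:main}(1), let $\gamma=1-1/K$, so that $[1-\gamma,1+\gamma]\subseteq[1/K,K]$. Take $m=\lceil(54/\gamma)^2d\rceil$, and take $C_K$ large enough that $\sqrt\eps\le\gamma\tau/84$. The right side of \eqref{eq:accsd} is then at most $\gamma/3$, and Markov's inequality finishes the proof.
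\end{proof}

\subsection{Approximate rank}\label{sec:approx}

Exact rank is sensitive to small perturbations of the queries. For means, a little independent noise of fixed size removes this sensitivity.

\begin{prop}\label{prop:approx}
Run the algorithm with $m=0$ and without halting, and add independent $\cN(0,\sigma^2)$ noise to each answer, where $\sigma>0$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of the empirical covariance matrix of the queries, and let $d_\sigma=\sum_l\lambda_l/(\lambda_l+n\sigma^2)$. Then
\[
\E\max_j|v_j-\cP[\psi_j]|=O\left(\sqrt{\frac{\E d_\sigma+\ln(2k)}n}+\sigma\sqrt{\ln(2k)}\right).
\]
\end{prop}

The quantity $d_\sigma$ is at most the rank, and is also at most $k/(n\sigma^2)$. Using the second bound and optimizing $\sigma$ recovers the usual error $O((k\ln(2k))^{1/4}/\sqrt n)$ of Gaussian noise.

\begin{proof}
Work in $\R^{n+k}$, with $a_0=(\one,0)$ and $a_j=(\psi_j(s),n\sigma e_j)$. Append the $k$ standardized noise variables to the row vector $W$. Again $W$ is standard Gaussian conditioned on $Wa_0=n$, and $nv_j=Wa_j$. The proof of \eqref{eq:lev} applies unchanged to each $i\le n$.

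Let $A$ be the $n\times k$ matrix of centered query values. Then
\[
\sum_{i\le n}L_i=1+\operatorname{tr}\big(A(A^\top A+n^2\sigma^2I)^{-1}A^\top\big)=1+d_\sigma .
\]
So Proposition~\ref{prop:gen} applies with $\eps=19(1+\E d_\sigma)/n$. For the query with the largest error, it gives $\E|S[\psi_j]-\cP[\psi_j]|=O(\sqrt\eps)$; this bound is trivial if $\eps>1$.

For the noise, write
\[
n(v_j-S[\psi_j])=W(I-\Pi_0)a_j=\Big\langle\sum_{j'<j}\xi_{j'}q_{j'},\,a_j\Big\rangle+\xi_j\langle q_j,a_j\rangle .
\]
Let $U_{j-1}$ consist of the first $n$ coordinates of the sum. The sum vanishes in coordinate $n+j$, so the first term has absolute value at most $\sqrt n\,|U_{j-1}|$. The process $U_j$ is a martingale with $\E|U_k|^2=\E d_\sigma$, and Doob's inequality gives $\E\max_j|U_j|\le2\sqrt{\E d_\sigma}$. For the second term, use $|a_j|\le\sqrt n+n\sigma$ and $\E\max_j|\xi_j|\le\sqrt{2\ln(2k)}$.
\end{proof}

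\section{Lower Bounds}

\subsection{Every algorithm that reports standard deviations}

We split the population into $b$ buckets. Given a new binary function, the analyst uses variance reports to approximate it by a function that is constant on each bucket. This extracts one answer per bucket while adding only one dimension. Over $r$ rounds, each bucket is subjected to a fingerprinting attack that requires it to hold $\Omega(\sqrt r)$ samples.

\begin{thm}\label{thm:lower}
Let $K\ge1$, $\kappa=1/(192K^4)$ and $0<\tau^2\le\kappa/2$. If $b,r\ge1$ and $b+r+1\le d$, then every $K$-accurate algorithm has
\[
n\ge\frac{\kappa^2\,b\sqrt r}{12\,\tau^2}.
\]
This holds even if the analyst asks only $r2^b$ queries, whose span as functions on all of $\X$ has dimension at most $d$.
\end{thm}

Taking $b=r=\lfloor(d-1)/2\rfloor$ gives Theorem~\ref{thm:main}(2).

\begin{proof}
\emph{The distribution.} Let $\rho=\tau^2/\kappa\le1/2$, and let $N\ge\max\{\kappa^{-2},2n/\kappa\}$ be an integer. A \emph{user} is a pair $(c,i)\in[b]\times[N]$, where $c$ is its bucket. Give each user an independent uniform key $\pi(c,i)\in\{0,1\}^r$. Let
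\[
\X=\{\bot\}\cup\big([b]\times[N]\times\{0,1\}^r\big).
\]
The distribution $\cP$ gives mass $1-\rho$ to $\bot$ and spreads mass $\rho$ uniformly over the points $(c,i,\pi(c,i))$. The analyst knows the keys. The algorithm succeeds with probability at least $2/3$ for every choice of keys, and hence also for random keys.

\emph{The analyst.} Every user starts out active, with score zero. In round $j=1,\dots,r$, the analyst does the following.
\begin{enumerate}
\item Draw independent $p_c\sim\mathrm{Beta}(\kappa,\kappa)$ for $c\in[b]$, and then independent $x_{c,i}\sim\mathrm{Bernoulli}(p_c)$. Put $y_{c,i}=x_{c,i}$ for active users and $y_{c,i}=0$ for the others.
\item Define $\phi_j(c,i,\eta)=\eta_j\oplus\pi_j(c,i)\oplus y_{c,i}$ and $\phi_j(\bot)=0$. For every $u\in\{0,1\}^b$, ask
\[
\psi_u(c,i,\eta)=\tfrac12\big(1+\phi_j(c,i,\eta)-u_c\big),\qquad\psi_u(\bot)=\tfrac12 .
\]
\item Let $\hat u$ be the first $u$ with the smallest report. Add $(2\hat u_c-1)(x_{c,i}-p_c)$ to the score of each active user $(c,i)$. Permanently deactivate every user whose score has absolute value at least $\sqrt r$.
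\end{enumerate}
All queries lie in the span of the constant function, the $b$ bucket indicators, and $\phi_1,\dots,\phi_r$.

No score ever exceeds $\sqrt r+1\le2\sqrt r$. The expected number of distinct sampled users is at most $\rho n$. Their total final score $Z$ therefore satisfies
\begin{equation}\label{eq:scoreup}
\E Z\le2\sqrt r\,\rho n .
\end{equation}

\emph{What the algorithm sees.} Condition on the sample and on the earlier rounds. The queries of round $j$ are determined by the bits $\pi_j(c,i)\oplus y_{c,i}$. For unsampled users, these bits are uniform and independent of $(p,x)$. Thus $\hat u$ depends on $(p,x)$ only through the bits $x_{c,i}$ of active sampled users.

It follows that the score of an unsampled user is a martingale. Its increments have conditional variance at most $\E[p_c(1-p_c)]\le\kappa/2$. By Chebyshev's inequality, such a user is deactivated with probability at most $\kappa/2$. Sampled users make up at most a $\kappa/2$ fraction of all users. Hence the expected fraction of inactive users is always at most $\kappa$.

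\emph{Accuracy forces correlation.} Fix a round, and let $\bar y_c=\frac1N\sum_iy_{c,i}$. Define
\[
e(u)=\frac1b\sum_c|\bar y_c-u_c|,\qquad e^\circ(u)=\frac1b\sum_c|p_c-u_c|,\qquad\Delta=\frac1b\sum_c|\bar y_c-p_c| .
\]
Then $|e(u)-e^\circ(u)|\le\Delta$ for all $u$, and $\E\Delta\le\kappa+N^{-1/2}\le2\kappa$. Let $u^*$ round each $p_c$ to the nearest bit. Since $\min\{p_c,1-p_c\}\le2p_c(1-p_c)$, we have $\E e^\circ(u^*)\le\kappa$.

The function $2\psi_u-1$ has second moment $\rho\,e(u)$ and vanishes outside a set of mass $\rho\le1/2$. By Cauchy--Schwarz, its squared mean is at most half its second moment. Hence
\[
\rho\,e(u)/8\le\Var_\cP(\psi_u)\le\rho\,e(u)/4 .
\]
If all reports are accurate, then the scale $\omega$ of $\psi_{\hat u}$ is at most $K^2$ times that of $\psi_{u^*}$. Squaring and using $\tau^2=\kappa\rho$ gives $e(\hat u)\le2K^4e(u^*)+8K^4\kappa$. Therefore
\[
e^\circ(\hat u)\le\Delta+2K^4\big(e^\circ(u^*)+\Delta\big)+8K^4\kappa .
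\]
Accuracy fails with probability at most $1/3$, and $e^\circ\le1$ always. So $\E e^\circ(\hat u)\le1/3+16K^4\kappa=5/12$. For a bit $u_c$ we have $(2p_c-1)(2u_c-1)=1-2|p_c-u_c|$, and thus
\begin{equation}\label{eq:corr}
\sum_c\E\big[(2p_c-1)(2\hat u_c-1)\big]\ge b/6 .
\end{equation}

\emph{Correlation forces large scores.} Let $A_c$ be the set of active sampled users in bucket $c$. Condition on the sample, the earlier rounds, and everything the algorithm sees and outputs in this round. Then $p_c$ has a beta distribution with mean
\[
\frac{\kappa+\sum_{i\in A_c}x_{c,i}}{2\kappa+|A_c|}.
\]
Equivalently, $\sum_{i\in A_c}(x_{c,i}-p_c)-\kappa(2p_c-1)$ has conditional mean zero. Multiplying by $2\hat u_c-1$ gives
\[
\E\Big[(2\hat u_c-1)\sum_{i\in A_c}(x_{c,i}-p_c)\Big]=\kappa\,\E\big[(2p_c-1)(2\hat u_c-1)\big].
\]
Summing over buckets and rounds and applying \eqref{eq:corr}, we obtain $\E Z\ge\kappa rb/6$. Comparison with \eqref{eq:scoreup} completes the proof.
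\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
For the upper bound, run the algorithm with $d=k+1$ and publish the entries $\frac1m\sum_{l=1}^mz_{j,l}z_{j',l}$. The matrix assigns to each affine combination exactly the value $\hat\sigma^2$ that the algorithm would report for it. If this value is inaccurate for some statistical query, an analyst who knows $\cP$ can append that query without raising the rank. Theorem~\ref{thm:main}(1) bounds the probability of this event.

For the lower bound, take $b=r=\lfloor k/2\rfloor$ in the proof above. The analyst asks only the bucket indicators and $\phi_1,\dots,\phi_r$, and computes the report for each $\psi_u$ from the published matrix.
\end{proof}

\subsection{Independent noise calibrated to the empirical variance}

Repeating a query to algorithm \eqref{eq:fs} reveals its empirical variance. Sums and differences of $d$ functions then reveal $\Omega(d^2)$ empirical covariances. These are enough to locate $\Omega(d^2)$ sample points.

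\begin{proof}[Proof of Theorem~\ref{thm:fs}]
Let $D$ be the largest power of two that is at most $d/2$, and let $\rho=D^2/(80n)$. For small enough $c$ we have $\tau^2\le\rho/16$. Let $\cP$ put mass $1-\rho$ on $\bot$ and spread mass $\rho$ uniformly over the cells $(a,b)$ of a $D\times D$ grid.

Index the rows and columns by $\mathbb F_2^{\log_2D}$, and let $\chi_\alpha(a)=(-1)^{\langle\alpha,a\rangle}$. Define $A_\alpha(a,b)=\chi_\alpha(a)$ and $B_\beta(a,b)=\chi_\beta(b)$, with both functions zero at $\bot$. Call $S$ \emph{typical} if
\begin{itemize}\itemsep0pt
\item $|S[A_0B_0]-\rho|\le\rho/8$;
\item $|S[A_\alpha B_\beta]|\le\rho/8$ whenever $(\alpha,\beta)\ne(0,0)$; and
\item every row and column has empirical mass at most $2\rho/D$.
\end{itemize}
Since $n\rho=D^2/80$, Bernstein's inequality and a union bound show that $S$ is typical with probability $1-o(1)$ as $D\to\infty$. Fix a typical $S$.

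\emph{Estimating covariances.} For all $\alpha,\beta\ne0$, consider the statistical queries $\psi^\pm_{\alpha\beta}=(2+A_\alpha\pm B_\beta)/4$. They satisfy
\[
16\Var_S(\psi^\pm_{\alpha\beta})=2S[A_0B_0]\pm2S[A_\alpha B_\beta]-(S[A_\alpha]\pm S[B_\beta])^2\in[\rho,3\rho].
\]
So the floor in \eqref{eq:fs} is inactive. If $v,v'$ are two answers to one of these queries, then $t(v-v')^2/2$ is its empirical variance times a $\chi^2_1$ variable.

The analyst asks each query $2D^2$ times and averages the $D^2$ resulting estimates. Four times the difference between the averages for $\psi^+_{\alpha\beta}$ and $\psi^-_{\alpha\beta}$ is an unbiased estimate $\hat C_{\alpha\beta}$ of $\Cov_S(A_\alpha,B_\beta)$. These estimates are independent, and each has variance at most $64(3\rho/16)^2/D^2\le3\rho^2/D^2$.

\emph{Locating the sample.} For each cell, compute
\[
F(a,b)=D^{-2}\sum_{\alpha,\beta\ne0}\chi_\alpha(a)\chi_\beta(b)\,\hat C_{\alpha\beta}.
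\]
Its variance is at most $3\rho^2/D^4=3/(6400n^2)$. By Fourier inversion, its mean is
\[
\Cov_S\big(1_{\text{row }a}-A_0/D,\ 1_{\text{column }b}-B_0/D\big).
\]
Expanding this covariance and using typicality shows that it differs from the empirical mass of the cell $(a,b)$ by at most $10\rho/D^2=1/(8n)$.

Mark a cell if $F(a,b)\ge1/(2n)$. An occupied cell has empirical mass at least $1/n$. By Chebyshev's inequality, each occupied cell is missed, and each empty cell is marked, with probability at most $1/300$.

\emph{The last query.} Let $\psi^*$ be the indicator of the marked cells. The empirical mass of the missed cells plus the population mass of the marked empty cells has expectation at most $\rho/100$. With probability at least $0.9$, this sum is at most $\rho/10$. There are at most $9\rho n/8\le D^2/64$ occupied cells, so their population mass is at most $\rho/64$. On this event,
\[
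S[\psi^*]-\cP[\psi^*]\ge\frac{7\rho}8-\frac\rho{10}-\frac\rho{64}\ge\frac\rho2 .
\]
The noise added to the last answer is symmetric. Hence, for large $D$, that answer has error at least $\rho/2$ with overall probability at least $0.4$.

Since $\sd(\psi^*(\cP))\le\sqrt\rho$ and $\tau\le\sqrt\rho$, the left side of \eqref{eq:goal} is at least $\sqrt\rho/(5\tau)=\Omega(d/(\tau\sqrt n))$. The analyst has asked at most $4D^4\le d^4$ queries, of rank at most $2D\le d$.
\end{proof}

\end{document}
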